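# Sharp Guarantees for the Package Deal in Multi-Issue Negotiation with Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much an agent can lose when all the issues in a bilateral negotiation with a deadline are bundled into one *package deal*, instead of being partitioned into independent negotiations held simultaneously or sequentially. The main theorem of Fatima, Wooldridge, and Jennings (2006) states that neither agent ever loses. We show that this fails already for three issues and three periods, and we replace it with sharp guarantees that hold for concave as well as linear utilities. Under complete information, the package deal gives each agent at least $2/3$ of its utility from any partition if the issues have a common discount factor, and at least $1/2$ if each issue has its own. Neither constant can be improved. For the first mover, the guarantees hold against every outcome that leaves the opponent its single-issue share. Against this stronger benchmark we find the exact worst-case ratio for every deadline and common discount factor. For linear utilities and a common discount factor, we also characterise the deadlines and partitions for which the package deal is always at least as good as simultaneous negotiation. Finally, we show that when utilities are private, no positive constant can be guaranteed over all perfect Bayesian equilibria.

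## 1. Introduction

Agents that have several issues to settle must first choose a *negotiation procedure*, and this choice affects what each of them obtains (Schelling, 1956; Fershtman, 1990). Three procedures are standard:

- *Package deal*: every offer covers all the issues and is accepted or rejected as a whole.
- *Simultaneous procedure*: the issues are divided into parts, and each part is negotiated as its own package, in parallel with the others.
- *Sequential procedure*: the parts are negotiated one at a time.

Fatima, Wooldridge, and Jennings (2006), henceforth FWJ, compare these procedures for alternating offers with a deadline $n$, discounting, and linear utilities. Their central conclusion is that the package deal is best for each agent, however the issues are divided. This is their Theorem 7 for complete information, and their Theorem 13 and Section 5.4 for uncertain utilities.

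Their argument is that a proposer who can trade across all the issues does at least as well as one who can trade only within parts. This is correct in a single period, for a given utility that must be left to the opponent. However, the opponent will also make tradeoffs when its turn comes, so bundling can make the opponent more expensive to satisfy. We show that this second effect can outweigh the first. The question is therefore how close to optimal the package deal is.

We make three contributions. First, for complete information, we give sharp answers to this question. Each agent keeps at least $2/3$ of its utility from any partition when the discount factor is common to the issues (Theorems 4 and 5), and at least $1/2$ when it is issue-specific (Theorems 7 and 8). The guarantees hold for concave utilities, and linear utilities already show that the constants are best possible. For the first mover, the comparison extends to any procedure at all that leaves the opponent its single-issue share.

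Second, we identify the part of FWJ's theorem that holds exactly. With complete information, linear utilities, and a common discount factor below one, the package deal is always at least as good as the simultaneous procedure for both agents if and only if $n\le2$ or every part is a single issue (Theorem 6).

Third, we show that complete information is needed. With private utilities, the package deal can be worse than issue-by-issue negotiation in every equilibrium, and worse by an unbounded factor in some equilibrium (Theorems 9 and 10). Table 1 collects the results.

| Setting | Compared with | Fraction guaranteed by the package deal | Sharpness |
|---|---|---|---|
| Complete information, linear utilities | One issue per part | $1$ | Exact |
| Complete information, concave utilities, common $\delta<1$ | Any partition | $\gamma_n(\delta)$ for the first mover and $\gamma_{n-1}(\delta)$ for the second, both at least $1-\delta/3$ | $2/3$ is sharp; $\gamma_n$ is exact for even $n$ |
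| Complete information, concave utilities, issue-specific $\delta_c$ | Any partition | $1/(1+\max_c\delta_c)$ | $1/2$ is sharp |
| Private linear utilities, common $\delta<1$, even $n$ | Simultaneous, one issue per part | $(1-\delta^2)/(1-\delta^n)$ for the first mover | Exact for the worst equilibrium |

Table 1: Guarantees for the package deal. The function $\gamma_n$ is defined in Equation 6.

Section 2 treats a single issue, and Section 3 defines the three procedures and gives the counterexample. Sections 4 and 5 prove the guarantees for common and issue-specific discount factors. Section 6 deals with uncertainty, Section 7 reviews related work, and Section 8 concludes. Appendix A lists the notation.

## 2. Single-Issue Negotiation

There are two agents, $a$ and $b$. We describe an issue by the utility pairs it can generate. A *pie* is a set

$$F=\{(x,y):0\le y\le B,\ 0\le x\le g(y)\},$$

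where the *frontier* $g$ is continuous, concave, and strictly decreasing, with $g(0)=A>0$ and $g(B)=0$. Here $x$ is $a$'s utility and $y$ is $b$'s. We write $A(F)$, $B(F)$, and $g_F$ when the pie needs to be named. The inverse $f=g^{-1}$ is also concave and strictly decreasing. We often use the fact that a chord of such a function does not become flatter when either endpoint moves to the right.

A *linear* issue with weights $(k^a,k^b)$ is the triangle with $A=k^a$ and $B=k^b$. These are the independent issues of FWJ. More generally, any divisible good generates a pie if each agent's utility for its share is continuous, concave, strictly increasing, and zero at zero.

Agent $a$ proposes in odd periods and $b$ in even periods. An agreement in period $t\le n$ yields a point of $\delta^{t-1}F$, where $0<\delta\le1$. If there is no agreement by period $n$, both agents get zero. By backward induction (Ståhl, 1972), the subgame perfect equilibrium utilities are unique: each proposer maximises its own utility subject to giving the opponent its continuation utility. Let $x_j$ and $y_j$ be the utilities of $a$ and $b$, respectively, as first mover in a game of $j$ periods. Then

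$$x_0=y_0=0,\qquad x_j=g(\delta y_{j-1}),\qquad y_j=f(\delta x_{j-1}).\tag{1}$$

For a linear issue, $x_j=s_jA$ and $y_j=s_jB$, where

$$s_0=0,\qquad s_j=s_j(\delta)=1-\delta s_{j-1}=\frac{1-(-\delta)^j}{1+\delta}.\tag{2}$$

We call $s_n$ and $1-s_n$ the *single-issue shares* of $a$ and $b$.

Define $T(x)=g(\delta f(\delta x))$ and $R(y)=f(\delta g(\delta y))$. Both maps are strictly increasing, and $x_{j+2}=T(x_j)$ and $y_{j+2}=R(y_j)$. Since $y_1=B$, it follows that $y_1\ge y_3\ge y_5\ge\cdots$.

**Lemma 1** *If $0\le y<y'\le B$, then $R(y')-R(y)\le\delta^2(y'-y)$.*

**Proof:** Let $u=g(\delta y')$ and $v=g(\delta y)$, so that $u<v$. The chord of $f$ over $[\delta u,\delta v]$ is no steeper than the chord over $[u,v]$. Hence $f(\delta u)-f(\delta v)\le\delta(f(u)-f(v))=\delta^2(y'-y)$. $\square$

## 3. Multi-Issue Negotiation with Complete Information

There are now $m$ issues. Issue $c$ has a pie $F_c$ and a discount factor $0<\delta_c\le1$, and an agent's utilities add across issues. All the parameters are common knowledge. A group of interdependent issues that is never separated can be treated as one issue, provided it has a common discount factor and its joint utility set is a pie.

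Sums of sets are Minkowski sums. Sums and positive multiples of pies are again pies. For $r\ge0$, let

$$h_F(r)=\max\{x+ry:(x,y)\in F\}.$$

The quantities $A(F)$, $B(F)$, and $h_F(r)$ are additive and positively homogeneous in $F$. Moreover, $h_F$ is nondecreasing in $r$, and

$$\max\{A(F),rB(F)\}\le h_F(r)\le A(F)+rB(F).$$

We say that $r$ *supports* $(x,y)\in F$ if $x+ry=h_F(r)$. By concavity, every frontier point with $y<B(F)$ is supported by some $r\ge0$.

### 3.1 The Package Deal Procedure

The utility pairs available in period $t\le n$ form the pie $P_t=\sum_c\delta_c^{t-1}F_c$. Put $P_{n+1}=\{(0,0)\}$. Let $(X_t,Y_t)$ be the equilibrium utilities if period $t$ is reached, with $X_t=Y_t=0$ for $t>n$. Backward induction shows that, for $t\le n$, the point $(X_t,Y_t)$ is on the frontier of $P_t$, with

$$Y_t=Y_{t+1}\ \text{ for odd }t,\qquad X_t=X_{t+1}\ \text{ for even }t.\tag{3}$$

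For linear issues, this is the equilibrium in FWJ's Theorem 1. The agents' utilities from the package deal are $U^a=X_1$ and $U^b=Y_1$.

The *slice* that is lost if the offer in period $t$ is rejected is

$$D_t=\sum_c(\delta_c^{t-1}-\delta_c^{t})F_c\quad(t<n),\qquad D_n=P_n.$$

By convexity, $P_t=D_t+P_{t+1}$.

**Lemma 2** *Let $t\le n$ be odd. If $r$ supports $(X_t,Y_t)$ in $P_t$, then $X_t-X_{t+1}\ge h_{D_t}(r)$. If $r$ supports $(X_{t+1},Y_{t+1})$ in $P_{t+1}$, then $X_t-X_{t+1}\le h_{D_t}(r)$.*

**Proof:** We have $h_{D_t}(r)=h_{P_t}(r)-h_{P_{t+1}}(r)$. Also, $X_j+rY_j\le h_{P_j}(r)$ for $j=t,t+1$, with equality at the supported point. Subtracting, and using $Y_t=Y_{t+1}$, gives both claims. $\square$

The agents' *baselines* are their single-issue shares, summed over the issues:

$$\begin{aligned}L^a&=\sum_c s_n(\delta_c)A(F_c)=\sum_{t\text{ odd}}A(D_t),\\ L^b&=\sum_c(1-s_n(\delta_c))B(F_c)=\sum_{t\text{ even}}B(D_t).\end{aligned}\tag{4}$$

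**Theorem 1** *For the package deal, $U^a\ge L^a$ and $U^b\ge L^b$.*

**Proof:** For odd $t$, the point $(X_{t+1},Y_{t+1})+(A(D_t),0)$ belongs to $P_t$. Hence $X_t\ge X_{t+1}+A(D_t)$. For even $t$, we have $X_t=X_{t+1}$. Summing over $t$ gives $U^a\ge L^a$. The argument for $b$ is symmetric. $\square$

### 3.2 The Simultaneous Procedure

Here the issues are partitioned into $\mu\ge2$ parts $S_1,\dots,S_\mu$. Each part is settled by its own package deal, starting in period 1 with $a$ as first mover.

**Theorem 2** *The first mover may strictly prefer the simultaneous procedure to the package deal, even with linear issues and a common discount factor.*

**Proof:** Let $n=m=3$, $\delta=1/2$, $k^a=(2,1,1)$, and $k^b=(1,1,1)$.

In the package deal, $X_3=1$. In period 2, agent $b$ provides this utility with what remains of issue 1 and keeps the other two issues, so $Y_2=1$. In period 1, agent $a$ gives up issue 2, so $U^a=3$.

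Now take the parts $\{1,2\}$ and $\{3\}$. In the first part, $X_3=3/4$. In period 2, agent $b$ gives up $3/8$ of a unit of issue 1, so $Y_2=1/8+1/2=5/8$. Thus $X_1=3-5/8=19/8$. In the second part, $a$ gets $s_3=3/4$. Its total is $25/8>3$. $\square$

This instance lies within FWJ's model, so their Theorem 7 does not hold as stated.

### 3.3 The Sequential Procedure

Here part $S_i$ starts in period $i$ and is settled at once. As in FWJ, the same agent opens every part, and the parts are independent games. In particular, an agent that bargains over one part does not take account of the start times of later parts. Each part has $n$ periods, counted from its own start.

It is convenient to allow arbitrary start times. A *partition procedure* consists of a partition and start times $t_i\ge1$. Its utilities $(V^a,V^b)$ are the sum, over $i$, of the package deal utilities for the pies $\delta_c^{t_i-1}F_c$ with $c\in S_i$. The simultaneous procedure has $t_i=1$, and the sequential procedure has $t_i=i$.

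**Theorem 3** *If all the issues are linear and each part is a single issue, then $U^a\ge V^a$ and $U^b\ge V^b$.*

**Proof:** By Equation 2, each agent gets its single-issue share of each issue, discounted to the start time of that issue. So $V^a\le L^a$ and $V^b\le L^b$, and Theorem 1 applies. $\square$

### 3.4 A Benchmark for the Optimal Procedure

To deal with all partitions at once, we compare the package deal with

$$G=\max\{x:(x,y)\in P_1,\ y\ge L^b\}=g_{P_1}(L^b).\tag{5}$$

No procedure of any kind that leaves $b$ its baseline can give $a$ more than $G$.

**Lemma 3** *For every partition procedure, $V^a\le G$.*

**Proof:** Write $\theta_c=\delta_c^{t_i-1}$ for $c\in S_i$. Then $(V^a,V^b)\in\sum_c\theta_cF_c$. Theorem 1, applied to each part, gives $V^b\ge\sum_c\theta_c(1-s_n(\delta_c))B(F_c)$. Hence the point

$$\Big(V^a,\ V^b+\sum_c(1-\theta_c)B(F_c)\Big)$$

lies in $P_1$, and its second coordinate is at least $L^b$. $\square$

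Guarantees for the second mover follow from those for the first. If $n=1$, then $U^b=V^b=0$. If $n\ge2$, then $U^b=Y_2$ is $b$'s utility as first mover in the game with deadline $n-1$ and pies $\delta_cF_c$. The same holds within each part, and hence for $V^b$. We call this the *second-mover reduction*.

## 4. Multi-Issue Negotiation with a Common Discount Factor

Throughout this section, $\delta_c=\delta\in(0,1)$ for all $c$. The package deal is then the game of Section 2 for the pie $F=\sum_cF_c$. Write $s=s_{n-1}(\delta)$. Since $1-s_n=\delta s$, we have $U^a=x_n$ and $G=g(\delta sB)$. Define

$$\gamma_n(\delta)=\begin{cases}1-\dfrac{\delta s(1-s)}{1-s+s^2}&\text{if $n$ is odd},\\[3mm]\dfrac1{1+\delta(1-s)}&\text{if $n$ is even}.\end{cases}\tag{6}$$

Note that $\gamma_1=\gamma_2=1$, and that $\gamma_n(\delta)\to(1+\delta)/(1+\delta+\delta^2)$ as $n\to\infty$.

### 4.1 The Guarantee for the Package Deal

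**Theorem 4** *For any pies with a common discount factor $\delta\in(0,1)$,*

$$U^a\ge\gamma_n(\delta)\,G\qquad\text{and}\qquad\gamma_n(\delta)\ge1-\delta/3>2/3.$$

*Consequently, for every partition procedure, $U^a\ge\gamma_n(\delta)V^a$ and, if $n\ge2$, $U^b\ge\gamma_{n-1}(\delta)V^b$.*

**Proof:** The last sentence follows from Lemma 3 and the second-mover reduction.

Next, we bound $\gamma_n$. For odd $n$, the inequality $s(1-s)\le1/4$ gives $\gamma_n\ge1-\delta/3$. For even $n$, we have $s\ge1/(1+\delta)$, so $\gamma_n\ge1-\delta^2/(1+\delta+\delta^2)\ge1-\delta/3$.

It remains to compare $X=x_n$ with $G$. For $n\le2$, Equation 1 gives $X=G$. For larger $n$, we distinguish two cases according to who makes the last offer.

*Case 1: $n=2N+1\ge3$.* Let $Y=\delta y_{n-1}>0$, so that $X=g(Y)$. We restart the backward induction from a frontier point that is at least as good for $a$ as the benchmark. Put

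$$v_0=sY,\qquad u_j=g(v_j),\qquad v_{j+1}=f(\delta u_j)\,\delta.$$

Since $v_0\le\delta sB$, we have $u_0\ge G$. Also, $u_j=T(u_{j-1})$ and $u_0\le A=x_1$. Therefore $u_N\le T^N(x_1)=X$, and so $v_N\ge Y>v_0$.

The numbers $v_j/\delta$ are successive iterates of the strictly increasing map $R$. As $v_N>v_0$, the steps $d_j=v_j-v_{j-1}$ are all positive. By Lemma 1 they are nonincreasing. By concavity, the chord slopes $\sigma_j=(u_{j-1}-u_j)/d_j$ are nondecreasing.

Now $g(v_j/\delta)=\delta u_{j-1}$, and the chord of $g$ over $[v_j,v_j/\delta]$ has steepness at least $\sigma_j$. Thus $\delta u_{j-1}\le u_j-\sigma_jv_j(1-\delta)/\delta$, which rearranges to

$$u_j\ge\delta^2u_{j-1}+(1-\delta)(u_j+\sigma_jv_j).$$

Since the slopes are nondecreasing, $u_0-u_j\le\sigma_j(v_j-v_0)$. It follows that

$$u_j\ge\delta^2u_{j-1}+(1-\delta)(u_0+\sigma_jv_0).$$

The weights $w_j=(1-\delta)\delta^{2(N-j)}$, for $1\le j\le N$, sum to $s$. Moreover, $\delta^{2N}+s=s_n=1-\delta s$. Iterating the last inequality therefore gives

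$$X\ge u_N\ge(1-\delta s)u_0+v_0\sum_{j=1}^Nw_j\sigma_j.\tag{7}$$

The sequences $w_j$ and $\sigma_j$ are nondecreasing, while $d_j$ is nonincreasing. We apply Chebyshev's sum inequality twice, and then use concavity and $v_N\ge Y$:

$$\frac{\sum_jw_j\sigma_j}{s}\ \ge\ \frac{\sum_j\sigma_j}{N}\ \ge\ \frac{\sum_jd_j\sigma_j}{\sum_jd_j}\ =\ \frac{u_0-u_N}{v_N-v_0}\ \ge\ \frac{u_0-X}{Y-v_0}.$$

Substituting this in Equation 7, with $v_0=sY$, we obtain

$$X\ge(1-\delta s)u_0+\frac{s^2}{1-s}(u_0-X).$$

Equivalently, $(u_0-X)(1-s+s^2)\le\delta s(1-s)u_0$. Hence $X\ge\gamma_nu_0\ge\gamma_nG$.

*Case 2: $n\ge4$ is even.* Let $y=y_{n-1}$, $d=y_{n-3}-y\ge0$, and $X'=x_{n-2}$. By Equation 1,

$$g(\delta y)=X,\qquad g(\delta y+\delta d)=X',\qquad g(y)=\delta X'.$$

In particular, $\delta y\le\delta y+\delta d\le y$. Let $\sigma=(X-\delta X')/((1-\delta)y)$ be the steepness of the chord over $[\delta y,y]$. Concavity gives $X-X'\le\sigma\delta d$. Therefore

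$$\sigma y=X+\frac{\delta(X-X')}{1-\delta}\le X+\frac{\delta^2\sigma d}{1-\delta}.$$

Theorem 1, with $b$ as first mover and deadline $n-1$, gives $y\ge sB$. Using concavity again,

$$\begin{aligned}G-X&\le\sigma\delta(y-sB)=\delta(1-s)\sigma y-\delta\sigma s(B-y)\\&\le\delta(1-s)X+\delta\sigma\Big[\frac{\delta^2(1-s)d}{1-\delta}-s(B-y)\Big].\end{aligned}\tag{8}$$

We show that the bracket is not positive. Let $Q=1+\delta^2+\dots+\delta^{n-4}$. Then $1-s=\delta s_{n-2}=\delta(1-\delta)Q$, so the first term in the bracket equals $\delta^3Qd$.

By Lemma 1, each of the differences $y_1-y_3,\dots,y_{n-3}-y_{n-1}$ after the first is at most $\delta^2$ times its predecessor. Their sum is $B-y$ and the last one is $d$, so $B-y\ge\delta^{-(n-4)}Qd$. Also, $s=s_{n-2}+\delta^{n-2}\ge\delta^{n-2}$. Hence $s(B-y)\ge\delta^2Qd\ge\delta^3Qd$.

Equation 8 now gives $G\le(1+\delta(1-s))X$. $\square$

### 4.2 Sharpness of the Guarantee

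**Theorem 5** *Let $\delta\in(0,1)$ and $n\ge3$. The following hold for instances with three linear issues.*

1. *The infimum of $U^a/G$ is $\gamma_n(\delta)$.*
2. *For the simultaneous procedure with two parts, the infimum of $U^a/V^a$ is $\gamma_n(\delta)$ if $n$ is even. It is at most $(1-\delta s)/(1-\delta s^2)<1$ if $n$ is odd.*
3. *Over all $n$ and $\delta$, the infimum of $U^a/V^a$ is $2/3$, for both the simultaneous and the sequential procedures.*

**Proof:** Theorem 4 supplies all the lower bounds.

In the constructions, some weights tend to zero, so we first justify passing to the limit. Let $F^0$ be the limiting utility set, and assume $A(F^0),B(F^0)>0$. Define

$$g(y)=\max\{x:(x,y)\in F^0\},\qquad f(x)=\max\{y:(x,y)\in F^0\}.$$

These functions are continuous. Replacing the zero weights by small positive ones gives a pie between $F^0$ and $\lambda F^0$, where $\lambda\to1$. Its frontier lies between $g$ and $\lambda g(\cdot/\lambda)$, and so converges uniformly to $g$ on $[0,B(F^0)]$. The same holds for $f$. Once $\delta\lambda\le1$, all the arguments in Equation 1 are in the domains of $g$ and $f$. Hence $U^a$ and $G$ converge to the values computed from $g$ and $f$.

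*Claim 2.* Take issues with weights $(w,\eta^2)$, $(\eta,\eta)$, and $(1,1)$, where $0<\eta\le1-\delta$. Let the parts be $\{1,2\}$ and $\{3\}$. In the first part, $b$'s continuation utility is at most $\delta(\eta+\eta^2)\le\eta$. Agent $a$ can provide this from issue 2 alone and keep issue 1. So $V^a\ge w+s_n$.

For the package deal, letting $\eta\to0$ gives $g(y)=1+w-y$ on $[0,1]$ and $f(x)=\min\{1,1+w-x\}$.

- For even $n$, take $w=\delta$. Then $y_1=x_2=y_3=\dots=x_n=1$, while $V^a\ge\delta+s_n=1+\delta(1-s)$.
- For odd $n$, take $w=1/s-1$. Since $s_j\le s$ for even $j\le n-1$, induction gives $x_j=s_j/s$ for odd $j\le n$ and $y_j=s_j/s$ for even $j<n$. Thus $x_n=(1-\delta s)/s$, while $V^a\ge w+s_n=(1-\delta s^2)/s$.

*Claim 3.* In the construction for even $n$, we have $U^a\to1$, and both procedures give $V^a\ge\delta+\delta s_n$. This tends to $3/2$ if we let first $n\to\infty$ and then $\delta\to1$.

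*Claim 1.* For even $n$, this follows from Claim 2 and Lemma 3. For odd $n$, let $A=(1-s+s^2)/s\ge1$ and $H=A+\delta s$. Take the limiting weights $(H-1,0)$, $(1-\delta s,1-\delta s)$, and $(0,\delta s)$. Then $B=1$,

$$g(y)=\min\{A,H-y\},\qquad f(x)=\min\{1,H-x\},\qquad G=g(\delta s)=A.$$

Consider the sequence given by $z_1=A$ and $z_j=H-\delta z_{j-1}$. It satisfies

$$z_n=sH+\delta^{n-1}A=(1-\delta s)A+\delta s^2=A-\delta(1-s)=H-\delta,$$

and hence $z_{n-1}=1$. Its odd-indexed terms are monotone, and they decrease because $z_n<z_1$. So its even-indexed terms increase, from $z_2>0$ to $z_{n-1}=1$. Neither of the caps $A$ and $1$ is exceeded, and therefore $z_1,z_2,\dots,z_n$ is the sequence $x_1,y_2,\dots,x_n$. Thus $x_n/G=1-\delta(1-s)/A=\gamma_n(\delta)$. $\square$

### 4.3 When the Package Deal Is Optimal

**Theorem 6** *Fix a common discount factor $\delta\in(0,1)$, a deadline $n$, and a partition into at least two parts. The package deal is at least as good as the simultaneous procedure for both agents, for all linear utilities, if and only if $n\le2$ or every part is a single issue.*

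**Proof:** Sufficiency follows from Theorems 3 and 4, since $\gamma_1=\gamma_2=1$.

Conversely, let $n\ge3$, and let $S_1$ contain at least two issues. Start from the instance for Claim 2 of Theorem 5, with $\eta$ so small that $U^a<V^a$. Let one member of $S_1$ be issue 2 of that instance, and divide issue 1 equally among the other members. Divide issue 3 equally among the issues outside $S_1$.

The total pie and the pie of $S_1$ are unchanged. Each other part has a triangular pie, of which $a$ gets the share $s_n$. So $U^a$ and $V^a$ are unchanged. $\square$

## 5. Multi-Issue Negotiation with Issue-Specific Discount Factors

When the discount factors differ, the pie $P_t$ changes shape over time. The package deal still has a constant guarantee, but the best constant is smaller.

### 5.1 The Guarantee for the Package Deal

**Theorem 7** *Let $\bar\delta=\max_c\delta_c$. For any pies, discount factors, and deadline, $G\le(1+\bar\delta)U^a$. Consequently, the package deal gives each agent at least the fraction $1/(1+\bar\delta)\ge1/2$ of its utility from any partition procedure.*

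**Proof:** By Lemma 3 and the second-mover reduction, it suffices to prove the first claim.

Suppose first that every $\delta_c=1$. If $n$ is odd, then $U^a=G=A(P_1)$. If $n$ is even, then $U^a=G=0$.

Otherwise, for each odd $t\le n$ we have $Y_t\le B(P_{t+1})<B(P_t)$. So some $r_t\ge0$ supports $(X_t,Y_t)$. Let $\tau$ be an odd period for which $r_t$ is smallest, and put $r=r_\tau$. By Lemma 2,

$$h_{D_t}(r)\le h_{D_t}(r_t)\le X_t-X_{t+2}\qquad\text{for all odd }t\le n.\tag{9}$$

We have $G\le h_{P_1}(r)-rL^b$ and $h_{P_1}(r)=X_\tau+rY_\tau+\sum_{t<\tau}h_{D_t}(r)$. Therefore

$$G\le X_\tau+r(Y_\tau-L^b)+\sum_{t<\tau}h_{D_t}(r).\tag{10}$$

Consider the second term. Since $Y_\tau\le B(P_{\tau+1})=\sum_{t>\tau}B(D_t)$, Equations 4 and 9 give

$$r(Y_\tau-L^b)\le\sum_{t>\tau,\ t\text{ odd}}rB(D_t)\le\sum_{t>\tau,\ t\text{ odd}}h_{D_t}(r)\le X_{\tau+1}.$$

Now $P_{\tau+1}\subseteq\bar\delta P_\tau$. So $P_\tau$ contains $(X_{\tau+1}/\bar\delta,\,Y_{\tau+1}/\bar\delta)$, and hence also $(X_{\tau+1}/\bar\delta,\,Y_{\tau+1})$. It follows that $X_{\tau+1}\le\bar\delta X_\tau$.

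Consider the third term. For even $t<\tau$, the definition of the slices gives $D_t\subseteq\bar\delta D_{t-1}$. Pairing each such period with the preceding one, and using Equation 9, we get

$$\sum_{t<\tau}h_{D_t}(r)\le(1+\bar\delta)(X_1-X_\tau).$$

Substituting both bounds in Equation 10 gives $G\le(1+\bar\delta)X_1$. $\square$

### 5.2 Sharpness of the Guarantee

The following construction uses pairs of issues that perish on different time scales. Within a pair, $b$'s impatience for one issue lets $a$ keep the whole of the other. In the package deal, this impatience is worth little to $a$, because the issue that changes hands at the margin has a much higher value to $b$.

**Theorem 8** *For every $K\ge4$, there is an instance with $2K$ linear issues and a partition into pairs such that $U^a\le K/2+32$, while $V^a\ge K-1/9$ for both the simultaneous and the sequential procedures. Hence the constant $1/2$ cannot be improved.*

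**Proof:** Let $n=4^{K-2}+1$, which is odd. For $1\le c\le K$, part $S_c$ consists of a *main* issue with weights $(1,2^c)$ and a *side* issue with weights $(2^{-K},2^c)$. Both have discount factor $\delta_c=1-4^{-c}$.

*The partition procedures.* Consider Equation 1 for part $S_c$. We have $x_1\ge1$. Suppose that $x_j\ge1$. Each unit of utility given to $a$ costs $b$ at least $2^c$, so $y_{j+1}\le2^c(2-\delta_c)$. Then $\delta_cy_{j+1}\le2^c$, which $a$ can provide from the side issue alone. So $x_{j+2}\ge1$, and by induction $x_n\ge1$. Both procedures therefore give

$$V^a\ge\sum_c\delta_c^{c-1}\ge K-\sum_c(c-1)4^{-c}\ge K-\tfrac19.$$

*The package deal.* Fix an odd $t<n$, and choose $\ell$ with $4^\ell\le t<4^{\ell+1}$. Then $0\le\ell\le K-3$. The subgame that starts at $t+2$ has an odd number of periods, so $a$'s single-issue shares in it are at least $1/2$. By Theorem 1 and Bernoulli's inequality,

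$$X_{t+1}=X_{t+2}\ge\frac12\sum_{c=1}^K\delta_c^{t+1}\ge\frac12\sum_{c=\ell+2}^K(1-4^{\ell+1-c})>\frac{K-\ell-2}{2}.$$

Let $J=\lfloor(K+\ell-3)/2\rfloor\ge\ell$. In period $t+1$, the total value to $a$ of the first $J$ main issues is

$$\sum_{c\le J}\delta_c^t\le J-\ell+\sum_{c\le\ell}e^{-4^{\ell-c}}<J-\ell+\frac12\le\frac{K-\ell-2}{2}<X_{t+1}.$$

Since $X_{t+1}>0$, some $r$ supports $(X_{t+1},Y_{t+1})$. If $r>2^{-J-1}$, then every allocation that maximises $x+ry$ gives $b$ all the side issues and all the main issues with $c>J$. This contradicts the last display. So $r\le2^{-J-1}\le2^{1-(K+\ell)/2}$, and Lemma 2 yields

$$X_t-X_{t+1}\le A(D_t)+2^{1-(K+\ell)/2}B(D_t).$$

Furthermore,

$$\sum_{t<4^{\ell+1}}B(D_t)\le\sum_{c=1}^K2^{c+1}\min\{1,4^{\ell+1-c}\}\le12\cdot2^\ell.$$

Summing over odd $t$, and using $X_n=A(D_n)$, we obtain

$$U^a\le L^a+24\sum_{\ell=0}^{K-3}2^{-(K-\ell)/2}\le L^a+29.$$

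Finally, $s_n(\delta_c)\le\frac12+\frac12 4^{-c}+\delta_c^n$, and $\sum_c\delta_c^n\le2+\sum_{j\ge0}e^{-4^j}<\frac52$. The side issues are worth $K2^{-K}\le\frac14$ to $a$ in total. Hence $L^a\le K/2+\frac16+\frac52+\frac14<K/2+3$. $\square$

## 6. Multi-Issue Negotiation with Uncertainty about the Opponent's Utility

We now take linear issues with a common discount factor $\delta\in(0,1)$, and we let the weights be private. An agent's *type* is its vector of positive weights, drawn from a finite set according to a commonly known distribution. We use perfect Bayesian equilibrium. In both examples below, only one agent has private information.

We compare the package deal with the simultaneous procedure in which each part is a single issue. Within a single issue, an agent's type only rescales its utility, so Equation 2 still applies. A type of $a$ with total weight $A$ therefore gets $s_nA$ from this procedure.

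### 6.1 A Loss in Every Equilibrium

**Theorem 9** *There is an instance with two issues and two types in which, in every equilibrium, the first mover's expected utility from the package deal is less than its utility from the simultaneous procedure.*

**Proof:** Let $n=3$ and $\delta=1/2$. Agent $a$ has known weights $(1,1)$. Agent $b$ has weights $(2,1)$ or $(1,2)$, with equal probability. The simultaneous procedure gives $a$ the utility $2s_3=3/2$.

In the package deal, $a$ takes everything in period 3 and gets $1/2$, whatever its beliefs. In period 2, each type of $b$ therefore keeps what remains of its preferred issue and gives up the other. This gives $b$ the utility $1$ and $a$ the utility $1/2$.

Suppose that $a$ offers $b$ the shares $(q_1,q_2)$ in period 1. If both types accept with positive probability, then $2q_1+q_2\ge1$ and $q_1+2q_2\ge1$. So $q_1+q_2\ge2/3$, and $a$ gets at most $4/3$. Otherwise, the offer is rejected with probability at least $1/2$, and $a$ expects at most $\frac12\cdot2+\frac12\cdot\frac12=\frac54$. Both amounts are less than $3/2$. $\square$

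Thus even Theorem 3 fails under uncertainty.

### 6.2 The Worst Equilibrium

**Theorem 10** *Let $n$ be even. In every equilibrium of the package deal, every type of the first mover gets at least the fraction $(1-\delta^2)/(1-\delta^n)$ of its utility from the simultaneous procedure with one issue per part. For every such $n$ and every $\delta\in(0,1)$, this fraction is best possible, even with two issues and two types. Its infimum over $n$ and $\delta$ is zero.*

**Proof:** Every type of $b$ accepts a first offer that gives it more than the fraction $\delta$ of each issue, since no later agreement is as good. So a type of $a$ with total weight $A$ gets at least $(1-\delta)A$. For even $n$, we have $(1-\delta)/s_n=(1-\delta^2)/(1-\delta^n)$, which proves the bound.

For sharpness, let $0<\eta\le1-\delta$, and let $b$ have known weights $(1,\eta)$. Agent $a$ is either *tough*, with weights $(1,\eta)$, or *soft*, with weights $(\eta,1)$. Both types have positive probability.

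Let $x_j$ and $y_j$ be given by Equation 1 for the complete information game between the soft type and $b$. We have $\delta x_{j-1}\le\delta(1+\eta)\le1$, which $b$ can provide from issue 2 alone. So $y_j\ge1$ for $j\ge1$, and $Y=\delta y_{n-1}\ge\delta$. Consider the following strategies and beliefs.

- In period 1, the soft type makes its complete information offer, which gives $b$ the utility $Y$. The tough type makes a different offer that also gives $b$ exactly $Y$. Such an offer exists because $0<Y<1+\eta$.
- After the tough type's offer, $b$ is certain for the rest of the game that $a$ is tough. After any other opening offer, it is certain for the rest of the game that $a$ is soft.
- From then on, $b$ and the believed type follow their complete information strategies, accepting when indifferent. The other type plays a best response to $b$'s strategy. One exists because the sets of offers that $b$ accepts are compact.

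The beliefs obey Bayes' rule whenever it applies, and play after the opening offer is sequentially rational by construction. Agent $b$ accepts the tough type's offer, since rejection yields $\delta s_{n-1}(1+\eta)$, which is at most $Y$ by Theorem 1.

It remains to check the opening offers. The soft type's offer is the best for it among those that give $b$ the utility $Y$, so it does not gain by imitating the tough type. Any other deviation is a deviation in its complete information game, and so is not profitable.

The tough type gets $1+\eta-Y$. Suppose it makes any other opening offer. Since $y_1\ge y_3\ge\dots\ge y_{n-1}$, an agreement in period $t$ then gives $b$ at least $\delta^{t-1}Y$. The tough type has the same weights as $b$, so it gets at most $\delta^{t-1}(1+\eta-Y)$.

We therefore have an equilibrium in which the tough type gets at most $1-\delta+\eta$, compared with $s_n(1+\eta)$ from the simultaneous procedure. Letting $\eta\to0$ proves sharpness. Letting $n\to\infty$ and then $\delta\to1$ proves the last claim. $\square$

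## 7. Related Work

The closest work is that of FWJ, from which we take the three procedures, the linear model, and the package deal equilibrium. Their protocol goes back to Ståhl (1972) and Rubinstein (1982). Theorem 3 is a special case of their claim, for which we supply a different proof. Inderst (2000) studies the advantages of package offers in a model without deadlines. Fatima, Wooldridge, and Jennings (2009) consider nonlinear utilities. They compare the simultaneous procedure with a package deal for linear approximations of the utilities, and they find cases in which one agent prefers the former. Our counterexample involves neither nonlinearity nor approximation, and our guarantees apply to the exact equilibrium for concave utilities.

That linking issues can hurt one party is well known in cooperative bargaining. Perles and Maschler (1981) construct a superadditive solution, under which linking never hurts. The Nash solution lacks this property, and it is the limit of infinite-horizon alternating offers as frictions vanish (Binmore, Rubinstein, & Wolinsky, 1986). These facts led us to look for Theorem 2. Ponsati and Watson (1997) relate multi-issue procedures axiomatically. Harstad (2001) and Horstmann, Markusen, and Robles (2001) study who gains and who loses from linkage. Our contribution relative to this literature is to determine the worst-case size of the loss in the game with a deadline, over all utility sets and partitions. We are not aware of earlier bounds of this kind.

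Some of our tools also have precedents. Theorem 1 is a finite-horizon counterpart of midpoint domination (Sobel, 1981). Reading backward induction as a path through an expanding family of utility sets is in the spirit of O'Neill, Samet, Wiener, and Winter (2004). The benchmark $G$ resembles the menus of Pęski (2019), in which one agent chooses among all the allocations that leave the other half of the pie.

For incomplete information, Bac and Raff (1996) show that issue-by-issue negotiation can be attractive when discount factors are private, whereas in Section 6 it is the weights that are private. The beliefs in Theorem 10 adapt the optimistic conjectures of Rubinstein (1985).

## 8. Conclusions and Future Work

The package deal is not always optimal for each agent, but under complete information it is always within a constant factor of the best partition procedure. The sharp constant is $2/3$ for a common discount factor and $1/2$ for issue-specific ones, for linear and concave utilities alike. With private utilities, no positive constant holds over all equilibria.

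Several questions remain open. First, for odd $n\ge3$, the ratio $\gamma_n(\delta)$ is exact against the benchmark $G$, but against partition procedures we have only placed the worst case between $\gamma_n(\delta)$ and $(1-\delta s)/(1-\delta s^2)$. These two bounds have the same limit as $n\to\infty$. Second, we have shown the bound $1/(1+\bar\delta)$ to be sharp only as $\bar\delta\to1$. Third, we followed FWJ in treating the parts of a sequential negotiation as independent, and our bounds do not cover agents who delay one part in order to threaten the others. Finally, it would be useful to know whether an equilibrium refinement restores a constant guarantee under uncertainty.

## Appendix A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $a,b$ | First and second mover |
| $n,m$ | Deadline and number of issues |
| $F_c,\delta_c$ | Pie and discount factor of issue $c$ |
| $A(F),B(F)$ | Greatest utilities of $a$ and $b$ in $F$ |
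| $g,f,h_F$ | Frontier, its inverse, and support function |
| $s_j,s$ | First mover's single-issue share with $j$ periods; $s=s_{n-1}$ |
| $x_j,y_j$ | Utilities of $a$ and $b$ as first mover with $j$ periods |
| $P_t,D_t$ | Total pie in period $t$, and the slice lost after that period |
| $X_t,Y_t$ | Package deal utilities if period $t$ is reached |
| $U^a,U^b$ | Utilities from the package deal |
| $V^a,V^b$ | Utilities from a partition procedure |
| $L^a,L^b$ | Baselines |
| $G$ | Greatest utility for $a$ that leaves $b$ its baseline |
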